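# The Limits of Guignard-Type Regularity in Nonsmooth Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For locally Lipschitz multiobjective problems in $\mathbb{R}^n$ with inequality constraints, we study regularity conditions (RC$_k$), $1\le k\le n$, which allow sums of $k$ tangent directions and so run from Abadie type to Guignard type. Consider Geoffrion properly efficient solutions under the usual closedness assumption. We prove that (RC$_k$) yields the strong Kuhn-Tucker conditions, for all constraints and all linear perturbations of the objectives, if and only if the upper Dini derivative of each objective has a linear majorant on every subspace of dimension $k-1$. This property is weaker than having a Fréchet supergradient. For $2\le k\le n$, however, a given function can have the first property without the second only on a set of Hausdorff dimension at most $n-k+1$, and we construct a function attaining this bound. In the Guignard case the bound is one, whatever the dimension $n\ge2$.

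**Key words:** *nonsmooth multiobjective optimization, Guignard regularity condition, strong Kuhn-Tucker conditions, supergradient, Hausdorff dimension*

**Mathematics Subject Classification:** *90C29, 90C46, 49J52, 28A78*

## 1 Introduction

A multiplier rule for a multiobjective problem is called strong if every objective receives a positive multiplier. Such rules rest on regularity conditions, which compare a linearizing cone with tangent cones. Conditions of Abadie type use the tangent cones themselves. The weaker conditions of Guignard type use their closed convex hulls.

For differentiable problems, Maeda [12] obtained a strong rule under a Guignard-type condition, and Burachik and Rizvi [2] introduced conditions that involve one objective at a time. Weakest constraint qualifications for smooth objectives were identified in [9, 16]. Nonsmooth versions of Maeda's conditions were studied in [8, 11].

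Zhao [18] carried the conditions of [2] over to Lipschitz data and proved a strong rule under the Abadie-type condition (EGARC). Xiao, Tuyen, Yao and Wen [17] weakened (EGARC) to another Abadie-type condition, (WARC). Zhao also showed by an example that the Guignard-type condition (GGRC) does not suffice for nonsmooth objectives, and asked for conditions weaker than (EGARC). Some nonsmoothness is nevertheless harmless. By Mordukhovich's upper subgradient rule [14], the negative of a Fréchet supergradient at a minimizer lies in the polar of the tangent cone, and passing to the convex hull does not change the polar.

These facts leave open which Lipschitz objectives tolerate the convex hull, and this paper determines them. Section 3 introduces conditions (RC$_k$), where (RC$_1$) is (WARC) and (RC$_n$) is of Guignard type. Section 4 proves a strong rule under (RC$_k$) for objectives that we call $k$-admissible. It also turns every other family of objectives into a counterexample, by adding linear terms and choosing smooth constraints. Section 5 measures how far the admissible class extends beyond the functions with a supergradient. In the Guignard case with $n\ge2$, the defect at a point is at most $1/n$ times the Lipschitz constant, and it is nonzero only on a set of Hausdorff dimension at most one. Both bounds are attained.

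## 2 Preliminaries

Cones contain $0$ and need not be convex. For a cone $C$, let $\operatorname{conv}_kC=C+\dots+C$ with $k$ terms, and let $\operatorname{conv}_0C=\{0\}$. By Carathéodory's theorem, $\operatorname{conv}_kC=\operatorname{conv}C$ if $C$ lies in a space of dimension $k$. Norms are Euclidean, and $\dim_H$ denotes Hausdorff dimension. We consider the problem
$$\text{(P)}\quad \min f(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t. } g_j(x)\le0,\ j\in J=\{1,\dots,m\},$$
where $l\ge2$ and all functions are locally Lipschitz on $\mathbb{R}^n$. Write $I=\{1,\dots,l\}$, let $S$ be the feasible set, and let $J(\bar x)=\{j\in J\mid g_j(\bar x)=0\}$.

**Definition 2.1.** Let $a\in A\subseteq\mathbb{R}^N$. The contingent cone $T(A,a)$ consists of all limits of $\lambda_\nu(x_\nu-a)$ with $x_\nu\in A$ and $\lambda_\nu\to\infty$. The paratingent cone $\widetilde T(A,a)$ consists of all limits of $\lambda_\nu(x_\nu-y_\nu)$ with $x_\nu,y_\nu\in A$, $x_\nu,y_\nu\to a$ and $\lambda_\nu\to\infty$.

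**Definition 2.2** ([7])**.** A point $\bar x\in S$ is efficient if no $x\in S$ has $f_i(x)\le f_i(\bar x)$ for all $i$ and $f(x)\ne f(\bar x)$. It is Geoffrion properly efficient if, moreover, there is $\beta>0$ with
$$f_i(\bar x)-f_i(x)\le\beta\max\{0,f_1(x)-f_1(\bar x),\dots,f_l(x)-f_l(\bar x)\}\qquad(x\in S,\ i\in I).\tag{2.1}$$

**Definition 2.3** ([3, 14])**.** For a locally Lipschitz function $\varphi$, the Clarke derivative and the upper Dini derivative are
$$\varphi^\circ(x,d)=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}t,\qquad \varphi^+(x,d)=\limsup_{t\downarrow0}\frac{\varphi(x+td)-\varphi(x)}t.$$
The Clarke subdifferential $\partial_c\varphi(x)$ is the compact convex set with support function $\varphi^\circ(x,\cdot)$. A vector $\xi$ is a (Fréchet) supergradient of $\varphi$ at $x$ if $\varphi^+(x,\cdot)\le\langle\xi,\cdot\rangle$.

**Lemma 2.4.** *Let $\varphi$ be locally Lipschitz and $h=\varphi^+(x,\cdot)$. Then $h$ is Lipschitz and positively homogeneous, and:*

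(i) *$\varphi(x+d)\le\varphi(x)+h(d)+o(\|d\|)$, with equality if $\varphi$ has all one-sided directional derivatives at $x$;*

(ii) *$h(d+e)\le h(d)+\varphi^\circ(x,e)$ for all $d,e$;*

(iii) *if $x$ minimizes $\varphi$ on $A$, then $h\ge0$ on $T(A,x)$.*

*Proof.* For small $t$, the difference quotients at $x$ are equi-Lipschitz in $d$ on bounded sets. This gives the Lipschitz property and, by compactness of the unit sphere, (i). Homogeneity is immediate. For (ii), split the increment at the point $x+td$. Statement (iii) follows from (i). □

**Definition 2.5.** A locally Lipschitz function $\varphi$ is *$k$-admissible* at $x$ if
$$d_1+\dots+d_k=0\quad\Longrightarrow\quad\varphi^+(x,d_1)+\dots+\varphi^+(x,d_k)\le0.$$

Every locally Lipschitz function is $1$-admissible. The property becomes stronger as $k$ grows, and adding a linear function does not affect it.

**Lemma 2.6.** *With $h=\varphi^+(x,\cdot)$, the following are equivalent:*

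(a) *$\varphi$ is $k$-admissible at $x$;*

(b) *$h(d_1)+\dots+h(d_k)\le\varphi^\circ(x,d_1+\dots+d_k)$ for all $d_1,\dots,d_k$;*

(c) *$h$ has a linear majorant on each subspace of dimension at most $k-1$.*

*In particular, $\varphi$ has a supergradient at $x\in\mathbb{R}^n$ if and only if it is $(n+1)$-admissible there.*

*Proof.* Assume (a) and put $e=\sum d_s$. The vectors $d_1-e,d_2,\dots,d_k$ have sum zero, and $h(d_1)\le h(d_1-e)+\varphi^\circ(x,e)$. This gives (b). Clearly (b) implies (a). So does (c), since $k$ vectors with sum zero span at most $k-1$ dimensions.

Let $V$ be a subspace of dimension $p\ge1$. The convex coercive function
$$\xi\mapsto\max\{h(z)-\langle\xi,z\rangle\mid z\in V,\ \|z\|=1\}$$
attains its minimum $\rho$ on $V$ at some $\xi$. Optimality means that $0$ is in the convex hull of the maximizing vectors $z$. Hence there are unit vectors $z_0,\dots,z_p\in V$ and weights $\gamma_s\ge0$ with sum one such that
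$$h\le\langle\xi,\cdot\rangle+\rho\|\cdot\|\ \text{ on }V,\qquad\sum\gamma_sz_s=0,\qquad\sum h(\gamma_sz_s)=\rho.\tag{2.2}$$
If (a) holds and $p\le k-1$, then $\rho\le0$, which gives (c). □

**Example 2.7.** Let $h(x)$ be the $r$-th smallest of the numbers $\langle a_1,x\rangle,\dots,\langle a_N,x\rangle$, so that $h^+(0,\cdot)=h$. If $k(r-1)<N$, then $h$ is $k$-admissible at $0$. Indeed, for each $d_s$ at most $r-1$ indices $j$ satisfy $\langle a_j,d_s\rangle<h(d_s)$. So some $j$ satisfies $h(d_s)\le\langle a_j,d_s\rangle$ for all $s=1,\dots,k$.

In particular, identify $\mathbb{R}^k$ isometrically with $H_k=\{x\in\mathbb{R}^{k+1}\mid\sum x_j=0\}$, and let $h_k(x)$ be the second smallest coordinate of $x$. Then $h_k$ is $k$-admissible at $0$. Let $b_s\in H_k$ have $s$-th coordinate $-k$ and all other coordinates $1$. Since $b_1+\dots+b_{k+1}=0$ and $h_k(b_s)=1$, the function $h_k$ is not $(k+1)$-admissible at $0$.

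The next two lemmas collect known results that are used only in Section 5.

**Lemma 2.8** ([13, Theorems 8.8 and 9.7], [4, 3.1.16])**.** *Let $q\ge0$ be an integer.*

(i) *If $A\subseteq\mathbb{R}^N$ is a Borel set with $\dim_HA>q$, there are $\alpha>q$ and a nonzero finite Borel measure $\mu$, with compact support in $A$, such that $\mu(B(x,r))\le r^\alpha$ for all balls. Every set of positive $\mu$-measure has Hausdorff dimension greater than $q$.*

(ii) *If $q\ge1$, the orthogonal projection of such a measure onto almost every $q$-dimensional subspace is absolutely continuous.*

(iii) *A Lipschitz map from a compact subset of $\mathbb{R}^q$ into a Euclidean space agrees with a $C^1$ map on $\mathbb{R}^q$ outside a set of arbitrarily small Lebesgue measure.*

**Lemma 2.9.** *For every nonempty compact $A\subseteq\mathbb{R}^N$ there are $a\in A$ and a compact set $F$ with $\dim_HF\ge\dim_HA$ and $F-F\subseteq\widetilde T(A,a)$.*

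*Proof.* We use Furstenberg's microset theorem ([6]; see [5, Theorem 2.4 and Section 7.1]). It gives $\lambda_\nu\to\infty$ and vectors $c_\nu$ such that the nonempty sets $(\lambda_\nu A+c_\nu)\cap[0,1]^N$ converge in the Hausdorff metric to a compact set $F$ whose Hausdorff dimension is the Assouad dimension of $A$. The latter is at least $\dim_HA$. Along a subsequence, the cubes $\lambda_\nu^{-1}([0,1]^N-c_\nu)$ shrink to a point $a\in A$, and the inclusion follows. □

## 3 Regularity Conditions

This section places a scale of conditions between the Abadie and Guignard types. Fix $\bar x\in S$. Following [2, 12, 18], put
$$M^i=\{x\in S\mid f_i(x)\le f_i(\bar x)\},\qquad Q^i=\bigcap_{j\ne i}M^j,\qquad M=\bigcap_{i\in I}M^i.$$

**Definition 3.1** ([18])**.** The linearizing cones of $M^i$ and $M$ at $\bar x$ are
$$L^i=\{d\mid f_i^\circ(\bar x,d)\le0,\ g_j^\circ(\bar x,d)\le0,\ j\in J(\bar x)\},\qquad L=\bigcap_{i\in I}L^i.$$

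We recall four conditions. The first two are from [18], the third is from [17], and the fourth is Maeda's condition [12] written with Clarke derivatives.

- (EGARC) $L\subseteq\bigcap_{i\in I}T(M^i,\bar x)$.
- (GGRC) $L^i\subseteq\operatorname{cl}\operatorname{conv}T(M^i,\bar x)$ for at least one $i$.
- (WARC) $L\subseteq T(S,\bar x)$.
- (MGRC) $L\subseteq\bigcap_{i\in I}\operatorname{cl}\operatorname{conv}T(Q^i,\bar x)$.

Let $C^i=T(Q^i,\bar x)\cup\big(L\cap T(S,\bar x)\big)$. For $1\le k\le n$ we introduce the condition
$$(\mathrm{RC}_k)\qquad L\subseteq\operatorname{cl}\operatorname{conv}_kC^i\quad\text{for at least one }i.$$

**Theorem 3.2.** *(EGARC) implies (WARC), and (WARC) is equivalent to (RC$_1$). For $k<n$, (RC$_k$) implies (RC$_{k+1}$).*

*Proof.* The closed cone $T(S,\bar x)$ contains $T(M^i,\bar x)$ and $C^i$. Conversely, (WARC) gives $L\subseteq C^i$. The last assertion holds because $0\in C^i$. □

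**Theorem 3.3.** *(MGRC) implies (RC$_n$). If $l=2$, so does (GGRC).*

*Proof.* We have $\operatorname{conv}T(Q^i,\bar x)\subseteq\operatorname{conv}_nC^i$. If $l=2$, then also $M^1=Q^2$, $M^2=Q^1$ and $L\subseteq L^i$. □

The relations are therefore
$$\text{EGARC}\Longrightarrow\text{WARC}\Longleftrightarrow\mathrm{RC}_1\Longrightarrow\dots\Longrightarrow\mathrm{RC}_n\Longleftarrow\text{MGRC, or GGRC with }l=2.$$

**Remark 3.4.** The restriction $l=2$ is needed. For three objectives, (GGRC) gives no multiplier rule even when they are linear. This is seen by splitting the nonsmooth objective of [18, Example 4.8] into its two pieces.

**Example 3.5.** Let $f(x)=(-x_1,\,2x_2-x_1,\,-2x_2-x_1)$, $g(x)=x_1^2-x_2^2$ and $\bar x=0$. On $S$ we have $\max_if_i\ge|x_2|$ and $|f_i|\le3|x_2|$, so $\bar x$ is Geoffrion properly efficient. The cone $M^1=\{0\le x_1\le|x_2|\}$ has convex hull $L^1$, so (GGRC) holds. Yet $\nabla g(0)=0$ and all three objectives decrease in the direction $(1,0)$.

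**Example 3.6.** In $\mathbb{R}^3$, let $\psi(x)$ be the median of $-x_1,-x_2,0$. Consider
$$\min\ (\psi(x)+x_3,\ \psi(x)-x_3)\quad\text{s.t. }-x_1\le0,\ -x_2\le0,\ x_1x_2\le0$$
at $\bar x=0$. Here $\psi=0$ on $S$ and $\psi^\circ(0,d)=\max\{-d_1,-d_2,0\}$, so $L=\mathbb{R}^2_+\times\{0\}$. The vectors $(1,0,0)$ and $(0,1,0)$ lie in $T(M,0)$, but their sum is not in $T(S,0)$. Thus (RC$_2$) holds, while (WARC) and (EGARC) fail.

## 4 Strong Kuhn-Tucker Conditions

The *weak Kuhn-Tucker conditions* hold at $\bar x$ if
$$0\in\sum_{i\in I}\lambda_i\partial_cf_i(\bar x)+\sum_{j\in J(\bar x)}u_j\partial_cg_j(\bar x)\tag{4.1}$$
for some $u_j\ge0$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$. They are *strong* if all $\lambda_i>0$. As in [8, 18], we use the convex cones
$$D_i=\sum_{j\in I\setminus\{i\}}\mathbb{R}_+\partial_cf_j(\bar x)+\sum_{j\in J(\bar x)}\mathbb{R}_+\partial_cg_j(\bar x).$$
We first show that admissibility is sufficient, and then that it is necessary.

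**Theorem 4.1.** *Let $1\le k\le n$ and let every $f_i$ be $k$-admissible at $\bar x\in S$. Assume one of the following:*

(a) *$\bar x$ is Geoffrion properly efficient and (RC$_k$) holds;*

(b) *$\bar x$ is efficient and $L\subseteq\operatorname{cl}\operatorname{conv}_kT(Q^i,\bar x)$ for every $i$.*

*Then $f_i^\circ(\bar x,d)=0$ for all $d\in L$ and $i\in I$.*

*Proof.* We may assume $f(\bar x)=0$. By efficiency, $f_i\ge0$ on $Q^i$.

In case (b), Lemma 2.4(iii) gives $f_i^+(\bar x,\cdot)\ge0$ on $T(Q^i,\bar x)$. By Lemma 2.6(b) and continuity, $f_i^\circ(\bar x,\cdot)\ge0$ on $L$. The opposite inequality is part of the definition of $L$.

In case (a), let $i$ be the index in (RC$_k$). Put $c_i=(l-1)\beta$ and $c_j=1$ for $j\ne i$. We claim that
$$\sum_{j\in I}c_jf_j^+(\bar x,d)\ge0\qquad(d\in C^i).\tag{4.2}$$
On $Q^i$, inequality (2.1) gives $f_j+\beta f_i\ge0$ for each $j\ne i$. Hence $\sum c_jf_j\ge0$ on $Q^i$. Lemma 2.4(iii) and subadditivity of the upper limit give (4.2) for $d\in T(Q^i,\bar x)$.

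Now let $d\in L\cap T(S,\bar x)$, say $d=\lim\lambda_\nu(x_\nu-\bar x)$ with $x_\nu\in S$. Along a subsequence, $\lambda_\nu f(x_\nu)$ converges to some $y$, and $y_j\le f_j^+(\bar x,d)\le0$ for all $j$. Passing to the limit in (2.1) gives $y=0$. So all $f_j^+(\bar x,d)$ vanish, and (4.2) is proved.

By (4.2), Lemma 2.6(b) and continuity, $\sum c_jf_j^\circ(\bar x,\cdot)\ge0$ on $\operatorname{cl}\operatorname{conv}_kC^i\supseteq L$. On $L$ each term is nonpositive, so each term is zero. □

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, if all the cones $D_i$ are closed, then the strong Kuhn-Tucker conditions hold at $\bar x$.*

*Proof.* Suppose that $-\partial_cf_i(\bar x)$ and $D_i$ are disjoint. Strict separation gives a vector $d$ with $\langle\cdot,d\rangle\le0$ on $D_i$ and $f_i^\circ(\bar x,d)<0$. Then $d\in L$, contrary to Theorem 4.1. Hence $0\in\partial_cf_i(\bar x)+D_i$ for each $i$. Add these $l$ inclusions, use convexity of the subdifferentials, and normalize. □

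**Remark 4.3.** For $k=1$, admissibility is automatic, and case (a) recovers [18, Theorems 4.1 and 4.2] with (WARC) in place of (EGARC), as in [17]. For $k=n$, case (b) extends Maeda's theorem. A supergradient would require the inequality of Definition 2.5 for $n+1$ vectors, whereas $n$ vectors suffice here. A similar drop from $n+1$ to $n$ occurs in Horn's variant of Helly's theorem [10].

**Example 4.4.** In Example 3.6 we have $f_1+f_2=0$ on $S$, so $\bar x$ is Geoffrion properly efficient. Both objectives are positively homogeneous and odd, hence $2$-admissible at $0$. Neither has a supergradient there, since an odd function with a linear majorant is linear. The cones $D_i$ are finitely generated, so Theorem 4.2 applies. One may take $\lambda=(\frac12,\frac12)$ and $u=0$.

**Theorem 4.5.** *Let $2\le k\le n$ and $R>0$. Let $\varphi_1,\dots,\varphi_l$ be locally Lipschitz on $\mathbb{R}^n$, and suppose that one of them is not $k$-admissible at $\bar x$. Then there are vectors $v_i$ and $C^\infty$ constraints, all but one affine, such that problem (P) with $f_i=\varphi_i-\langle v_i,\cdot\rangle$ has the following properties:*

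(i) *$\bar x$ is Geoffrion properly efficient;*

(ii) *(RC$_k$) and (GGRC) hold at $\bar x$, and all the cones $D_i$ are closed;*

(iii) *for all $\lambda\ge0$ and $u\ge0$ with $\sum\lambda_i=1$, every element of the right-hand side of (4.1) has norm greater than $R$.*

*Proof.* Assume that $\bar x=0$, that $\varphi_i(0)=0$ for all $i$, and that $\varphi_1$ is not $k$-admissible. Put $h=\varphi_1^+(0,\cdot)$. There are $z_1,\dots,z_k$ with sum zero and $\sum h(z_s)>0$. After a small perturbation, they span a subspace $V$ of dimension exactly $k-1$. Write $\sum h(z_s)=3\delta$.

Since $k\le n$, there is a unit vector $e\perp V$. For $\tau>0$ the vectors $d_s=z_s+\tau e$ are linearly independent. Fix $\tau$ so small that
$$\sum d_s=k\tau e,\qquad\sum h(d_s)\ge2\delta,\qquad\varphi_1^\circ(0,e)-\frac{\delta}{k\tau}<-R.\tag{4.3}$$
Choose $v_1$ with $\langle v_1,d_s\rangle=h(d_s)-\delta/k$ for all $s$. Summation gives $\langle v_1,e\rangle\ge\delta/(k\tau)$. For $i\ge2$ take $v_i=Ne$ with $N$ large. Then
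$$f_1^+(0,d_s)=\delta/k,\qquad f_i^\circ(0,d_s)<0\ \ (i\ge2),\qquad f_i^\circ(0,e)<-R\ \ (i\in I).\tag{4.4}$$

Take $c>0$ with $c\|d_s\|<\delta/k$ for all $s$, and put
$$\Pi=\sum_s\mathbb{R}_+d_s,\qquad A=\{x\mid\|x\|\le1,\ f_1(x)\ge c\|x\|\}.$$
Like every closed set, $A$ is the zero set of a $C^\infty$ function $g\ge0$, and necessarily $\nabla g(0)=0$. As constraints take $g\le0$ and finitely many homogeneous linear inequalities describing $\Pi$. Then $S=\Pi\cap A$.

Let $\Lambda$ be a common Lipschitz constant of the $f_i$ on the unit ball. On $S$ we have $-f_i(x)\le\Lambda\|x\|\le(\Lambda/c)f_1(x)$. This gives (2.1) and proves (i).

By (4.4), for each $s$ there are arbitrarily small $t>0$ with $td_s\in Q^1$. Hence
$$L\subseteq L^2\subseteq\Pi\subseteq\operatorname{conv}_kT(Q^1,0)\subseteq\operatorname{conv}T(M^2,0).$$
So (RC$_k$) and (GGRC) hold.

Let $G$ be the finitely generated cone spanned by the constraint gradients at $0$. Since $e\in\Pi$, we have $\langle\eta,e\rangle\le0$ for $\eta\in G$. By (4.4),
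$$\Big\langle\sum\lambda_i\xi_i+\eta,\ e\Big\rangle<-R\sum\lambda_i\qquad(\xi_i\in\partial_cf_i(0),\ \eta\in G,\ 0\ne\lambda\ge0).$$
This proves (iii). It also shows that the coefficients $\lambda_j$ stay bounded along any convergent sequence in $D_i$. The subdifferentials are compact and $G$ is closed, so $D_i$ is closed. □

**Corollary 4.6.** *Let $1\le k\le n$, let $\varphi_1,\dots,\varphi_l$ be locally Lipschitz, and let $\bar x\in\mathbb{R}^n$. Consider all problems (P) in which each $f_i-\varphi_i$ is linear, $\bar x$ is Geoffrion properly efficient, (RC$_k$) holds and the cones $D_i$ are closed. The following are equivalent:*

(a) *every $\varphi_i$ is $k$-admissible at $\bar x$;*

(b) *all these problems satisfy the strong Kuhn-Tucker conditions at $\bar x$;*

(c) *all those with $C^\infty$ constraints satisfy the weak Kuhn-Tucker conditions at $\bar x$.*

*If $l=2$ and $k=n$, the same is true with (GGRC) in place of (RC$_n$).*

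*Proof.* Theorems 4.2 and 3.3 give (a)⇒(b), and (b)⇒(c) is trivial. Theorem 4.5 gives (c)⇒(a) for $k\ge2$, and (a) always holds for $k=1$. □

**Remark 4.7.** The linear perturbations cannot be omitted, since the strong conditions hold trivially when every $\partial_cf_i(\bar x)$ contains $0$. As $R$ is arbitrary, enlarging the Clarke subdifferentials by a fixed bounded set does not enlarge the class.

If $\varphi$ is Clarke regular at $\bar x$, then $2$-admissibility forces $\partial_c\varphi(\bar x)$ to be a singleton. So the failure observed in [18, Example 4.8] can be produced from any nondifferentiable convex function on $\mathbb{R}^n$, $n\ge2$.

Replacing (RC$_k$) by the corresponding condition on the smallest set $M$ does not allow a larger class either. For $k=n$, the inclusion in the next theorem implies (MGRC), and also (GGRC) for every index.

**Theorem 4.8.** *Let $2\le k\le n$, and let $\varphi$ be locally Lipschitz and not $k$-admissible at $\bar x$. There are a vector $v$ and $C^\infty$ constraints such that, with $f_1=\dots=f_l=\varphi-\langle v,\cdot\rangle$, the point $\bar x$ is Geoffrion properly efficient, the cones $D_i$ are closed,*
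$$L=L^1=\dots=L^l\subseteq\operatorname{conv}_kT(M,\bar x),$$
*and the weak Kuhn-Tucker conditions fail at $\bar x$.*

*Proof.* Use the notation of (4.3) with $\varphi_1=\varphi$, and choose $v$ with $\langle v,d_s\rangle=h(d_s)$. Then $\psi=\varphi-\langle v,\cdot\rangle$ satisfies $\psi^+(0,d_s)=0$ and $\psi^\circ(0,e)<-R$.

Let $X=V+\mathbb{R}e$ and $S=\{x\in X\mid\psi(x)\ge0\}$. Describe $S$ by linear inequalities for $X$ and one nonnegative $C^\infty$ function. Then $0$ minimizes every objective on $S$, and $M=\{x\in X\mid\psi(x)=0\}$. Closedness of the $D_i$ and failure of (4.1) follow as before, by taking inner products with $e$.

We claim that every $d\in X$ with $\psi^+(0,d)=0$ lies in $T(M,0)$. Take $t_\nu\downarrow0$ with $\psi(t_\nu d)=o(t_\nu)$. For $y$ near $0$ and small $t>0$ we have $\psi(y+te)\le\psi(y)-Rt$. By the intermediate value theorem, $\psi(t_\nu d+r_\nu e)=0$ for some $r_\nu$ with $|r_\nu|\le|\psi(t_\nu d)|/R$. This proves the claim.

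In particular, all $d_s$ lie in $T(M,0)$, so $e\in\operatorname{conv}T(M,0)$. Let $d\in L$. Then $d\in X$ and $\psi^+(0,d)\le0$. By Lemma 2.4(ii), $\psi^+(0,d-re)\to+\infty$ as $r\to\infty$. Hence $d-re\in T(M,0)$ for some $r\ge0$, and so $d\in\operatorname{conv}T(M,0)$. This cone equals $\operatorname{conv}_kT(M,0)$ because $\dim X=k$. □

## 5 Admissibility and Supergradients

We now determine how much the admissible class adds to the functions with a supergradient. The first result concerns a single point. It is an analytic counterpart of the inequality between the circumradius and the inradius of a simplex; compare [1].

**Theorem 5.1.** *Let $\varphi$ be $n$-admissible at $x\in\mathbb{R}^n$ and $\Lambda$-Lipschitz near $x$. Then there is $\xi\in\mathbb{R}^n$ such that*
$$\varphi^+(x,d)\le\langle\xi,d\rangle+\frac\Lambda n\|d\|\qquad(d\in\mathbb{R}^n).$$
*The constant $1/n$ cannot be decreased.*

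*Proof.* Use (2.2) with $V=\mathbb{R}^n$. For each $s$, Lemma 2.6(b) gives
$$\sum_{j\ne s}h(\gamma_jz_j)\le\varphi^\circ(x,-\gamma_sz_s)\le\Lambda\gamma_s.$$
Summing over $s$ yields $n\rho\le\Lambda$.

The function $h_n$ of Example 2.7 has Lipschitz constant $\Lambda=\sqrt{n/(n+1)}$, and $\|b_s\|=\sqrt{n(n+1)}$. If $h_n\le\langle\xi,\cdot\rangle+\rho\|\cdot\|$, summing over the vectors $b_s$ gives $\rho\ge1/\sqrt{n(n+1)}=\Lambda/n$. □

Next we bound the size of the set
$$E_k(\varphi)=\{x\in\mathbb{R}^n\mid\varphi\text{ is $k$-admissible at $x$ and has no supergradient at }x\}.$$
It is Lebesgue null by Rademacher's theorem. For related results, in which the exceptional sets for additivity of directional derivatives are described by porosity, see [15]. The sharp dimension bound rests on the following lemma.

**Lemma 5.2.** *Let $Z\subseteq\mathbb{R}^N$ be a closed cone and let $q\ge1$ be an integer. Suppose that $F-F\subseteq Z$ for some compact set $F$ with $\dim_HF>q$. Then there is a subspace $W$ of some dimension $p>q$ such that $W\subseteq\operatorname{cl}\operatorname{conv}_{p-q}Z$.*

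*Proof.* Among all such sets $F$, choose one for which $W=\operatorname{span}(F-F)$ has the least dimension $p$. After a translation, $F\subseteq W$. Clearly $p>q$. Take a measure $\mu$ on $F$ as in Lemma 2.8(i). Orthogonal complements below are taken in $W$.

Let $U\subseteq W$ be a subspace of dimension $p-q$ such that the orthogonal projection $\pi$ onto $U^\perp$ maps $\mu$ to an absolutely continuous measure. By Lemma 2.8(ii), the union of such subspaces is dense in $W$. It therefore suffices to prove $U\subseteq\operatorname{cl}\operatorname{conv}_{p-q}Z$.

Let $V$ be a subspace of $U$ of largest dimension such that
$$V\subseteq\operatorname{cl}\operatorname{conv}_{\dim V}Z.\tag{5.1}$$
The zero subspace satisfies (5.1), so $V$ exists. Suppose that $V\ne U$, and let $\sigma$ be the orthogonal projection onto $U\cap V^\perp$. We claim that there is a constant $C$ with
$$\|\sigma y\|\le C\|\pi y\|\qquad(y\in F-F).\tag{5.2}$$

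If not, there are multiples $y_\nu$ of elements of $F-F$ such that $\pi y_\nu\to0$ and $\sigma y_\nu\to w$, where $w$ is a unit vector in $U\cap V^\perp$. Write $y_\nu=v_\nu+\sigma y_\nu+\pi y_\nu$ with $v_\nu\in V$. Since $F-F$ is symmetric, $\mathbb{R}y_\nu\subseteq Z$. For $v\in V$ and $t\in\mathbb{R}$ we obtain
$$v+tw=\lim_\nu\big((v-tv_\nu)+ty_\nu\big)\in\operatorname{cl}(V+Z)\subseteq\operatorname{cl}\operatorname{conv}_{\dim V+1}Z.$$
Thus $V+\mathbb{R}w$ satisfies (5.1), contrary to the choice of $V$. This proves (5.2).

By (5.2), $\sigma x$ is a Lipschitz function of $\pi x$ on $F$. Lemma 2.8(iii) and absolute continuity give a $C^1$ map $\theta:U^\perp\to U\cap V^\perp$ such that the compact set
$$A=\{x\in F\mid\sigma x=\theta(\pi x)\}$$
has $\mu(A)>0$. Hence $\dim_HA>q$. By Lemma 2.9 there are $a\in A$ and a compact set $F'$ with $\dim_HF'>q$ and
$$F'-F'\subseteq\widetilde T(A,a)\subseteq Z\cap\{y\in W\mid\sigma y=D\theta(\pi a)\pi y\}.$$
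The last inclusion holds because $Z$ is a closed cone and $\theta$ is $C^1$. The subspace on the right is a proper subspace of $W$, since it does not contain $U\cap V^\perp$. This contradicts the minimality of $p$. Hence $V=U$. □

**Theorem 5.3.** *Let $2\le k\le n$ and let $\varphi$ be locally Lipschitz on $\mathbb{R}^n$. Then:*

(i) *$\dim_HE_k(\varphi)\le n-k+1$;*

(ii) *if $\varphi$ has all one-sided directional derivatives at every point, then $\dim_HE_k(\varphi)\le n-k$.*

*Proof.* Put $q=n-k+1$ in case (i) and $q=n-k$ in case (ii). Suppose that $\dim_HE_k(\varphi)>q$.

Regard $\varphi^+(x,\cdot)$ as an element of the separable Banach space of continuous positively homogeneous functions, with the supremum norm on the unit ball. The map $x\mapsto\varphi^+(x,\cdot)$ is Borel, because $x\mapsto\varphi^+(x,d)$ is Borel for each $d$. The inequalities of Definition 2.5 define a closed subset of this space. By Lemma 2.6, $E_k(\varphi)$ is therefore a Borel set.

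Take a measure $\mu$ on $E_k(\varphi)$ as in Lemma 2.8(i). The theorems of Lusin and Egorov give a compact set $A\subseteq E_k(\varphi)$ with $\mu(A)>0$ such that $x\mapsto\varphi^+(x,\cdot)$ is continuous on $A$ and the remainder in Lemma 2.4(i) is uniform in $x\in A$. In case (ii) we use the two-sided form of that expansion.

The graph $\widehat A\subseteq\mathbb{R}^{n+1}$ of $\varphi|_A$ is compact and has dimension greater than $q$. Lemma 2.9 gives $a\in A$ and a compact set $F$ with
$$\dim_HF>q,\qquad F-F\subseteq\widetilde T\big(\widehat A,(a,\varphi(a))\big).$$
Put $h=\varphi^+(a,\cdot)$ and consider the closed cone $\Gamma=\{(d,t)\mid t\le h(d)\}$. Since $\varphi$ is not $(n+1)$-admissible at $a$, we have $(0,1)\in\operatorname{conv}\Gamma$. By Lemma 2.6(b), every $(d,t)\in\operatorname{cl}\operatorname{conv}_k\Gamma$ satisfies $t\le\varphi^\circ(a,d)$. Thus
$$(0,1)\notin\operatorname{cl}\operatorname{conv}_k\Gamma.\tag{5.3}$$
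On the other hand, for any subspace $W$ of dimension $p$, Carathéodory's theorem in the quotient $\mathbb{R}^{n+1}/W$ gives
$$(0,1)\in W+\operatorname{conv}_{n+1-p}\Gamma.\tag{5.4}$$

Each $(w,t)\in F-F$ is a limit of vectors $\lambda_\nu\big(x_\nu-y_\nu,\ \varphi(x_\nu)-\varphi(y_\nu)\big)$ with $x_\nu,y_\nu\in A$ tending to $a$. By the choice of $A$,
$$\lambda_\nu\big(\varphi(x_\nu)-\varphi(y_\nu)\big)\le\varphi^+\big(y_\nu,\lambda_\nu(x_\nu-y_\nu)\big)+o(1)\longrightarrow h(w).$$
Hence $F-F\subseteq\Gamma$.

In case (i), Lemma 5.2 gives a subspace $W\subseteq\operatorname{cl}\operatorname{conv}_{p-q}\Gamma$ of dimension $p$. Since $(p-q)+(n+1-p)=k$, relation (5.4) contradicts (5.3).

In case (ii) we use the familiar translation invariance of blow-ups. With $(w,t)$ as above, expand $\varphi(x_\nu+d/\lambda_\nu)$ both at $x_\nu$ and at $y_\nu$. In the limit, $h(w+d)=t+h(d)$ for all $d$. Thus the cone $\Gamma$ is invariant under translation by elements of $F-F$, and hence by elements of $W=\operatorname{span}(F-F)$. Here $p=\dim W>n-k$, so $n+1-p\le k$. Again (5.4) contradicts (5.3). □

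**Theorem 5.4.** *Let $2\le k\le n$. There is a Lipschitz function $\varphi$ on $\mathbb{R}^n$ that is $k$-admissible at every point and satisfies $\dim_HE_k(\varphi)=n-k+1$. The bound in Theorem 5.3(ii) is also attained.*

*Proof.* Adding $n-k$ variables on which the function does not depend preserves admissibility and replaces $E_k(\varphi)$ by $E_k(\varphi)\times\mathbb{R}^{n-k}$. So let $n=k$, and work in the space $H_k$ of Example 2.7.

*Step 1: one exceptional point.* Let $h_*(x)$ be the smallest coordinate of $x$, and let $\Sigma=\{x\mid h_*(x)=h_k(x)\}$. Put $w=(1,-1,0,\dots,0)/\sqrt2$. Since $k\ge2$, we have $h_k(\pm w)=0$. The vectors $\pm w,b_1,\dots,b_{k+1}$ lie outside the closed cone $\Sigma$.

Choose a $C^\infty$ function $\chi:H_k\setminus\{0\}\to[0,1]$, constant on rays, which equals $1$ at these vectors and vanishes near $\Sigma\setminus\{0\}$. Define
$$h=(1-\chi)h_*+\chi h_k,\qquad h(0)=0.$$
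Then $h$ is positively homogeneous and Lipschitz, say with constant $\Lambda$. It satisfies $h\le h_k$, $h(b_s)=1$ and $h=0$ on $\mathbb{R}w$. So $h$ is $k$-admissible at $0$ and has no supergradient there.

Near a point of $\Sigma\setminus\{0\}$, we have $h=h_*$, a minimum of linear functions. Near a point outside $\Sigma$, both $h_*$ and $h_k$ are minima of linear functions. Replacing each minimum by an active linear function gives a smooth local majorant of $h$ that touches it at the point. So $h$ has a supergradient at every nonzero point, and $E_k(h)=\{0\}$. As $h$ is directionally differentiable, this proves the last assertion of the theorem.

*Step 2: a Cantor set.* Let $K$ be the compact set of all numbers $\sum_{i\ge1}\varepsilon_i2^{-i}$ with $\varepsilon_i\in\{0,1\}$, where $\varepsilon_i=0$ whenever $j^3<i\le j^3+2j$ for some $j\ge1$. Only $O(N^{2/3})$ of the first $N$ digits are prescribed. Choosing the other digits independently and uniformly gives each dyadic interval of length $2^{-N}$ a mass of at most $2^{-N+O(N^{2/3})}$. Hence $\dim_HK=1$.

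Comparing the first $j^3$ digits shows that, for all $t,t_0\in K$ and all $j\ge1$,
$$|t-t_0|\le2^{-j^3-2j}\qquad\text{or}\qquad|t-t_0|\ge2^{-j^3-1}.\tag{5.5}$$

*Step 3: the function.* Let $\omega(r)=r/\log(3+1/r)$ for $r>0$, and $\omega(0)=0$. This function is increasing and Lipschitz, smooth for $r>0$, and $o(r)$ as $r\downarrow0$. Define the Lipschitz function
$$\varphi(x)=\min_{t\in K}\big\{h(x-tw)+\omega(\|x-tw\|)\big\}.$$
If $x\notin Kw$, a term attaining the minimum has a supergradient at $x$, and hence so does $\varphi$.

Let $t_0\in K$. Then $\varphi(t_0w)=0$, and the term $t=t_0$ shows that $\varphi^+(t_0w,\cdot)\le h$. For the reverse inequality, fix $d$ and put $r_j=2^{-j^3-j}$ and $x_j=t_0w+r_jd$.

If $t$ satisfies the first alternative in (5.5), its term at $x_j$ is at least
$$r_j\big(h(d)-\Lambda2^{-j}\big).$$
If $t$ satisfies the second, then $h(x_j-tw)\ge-\Lambda r_j\|d\|$, because $h$ vanishes on $\mathbb{R}w$. Also $\|x_j-tw\|\ge2^{-j^3-2}$ once $2^{j-2}\ge\|d\|$. So this term is at least
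$$r_j\left(\frac{2^{j-2}}{\log(3+2^{j^3+2})}-\Lambda\|d\|\right),$$
and the bracket tends to $+\infty$. Therefore $\liminf_j\varphi(x_j)/r_j\ge h(d)$.

We conclude that $\varphi^+(t_0w,\cdot)=h$ for every $t_0\in K$. Thus $\varphi$ is $k$-admissible everywhere, and $E_k(\varphi)=Kw$ has dimension one. □

## 6 Concluding Remarks

In the strong Kuhn-Tucker theorem of [18], (EGARC) can be replaced by (RC$_k$), for all constraints and all linear perturbations of the objectives, exactly when the objectives are $k$-admissible. For two objectives, the same statement with $k=n$ settles when (GGRC) suffices.

For $n\ge2$, a Guignard-type rule that is stable under linear perturbations can therefore reach beyond the supergradient case only on a set of points of Hausdorff dimension at most one. By Theorem 5.4, it can do so on a set of dimension exactly one.

Two questions remain open here. We do not know whether $E_n(\varphi)$ always has $\sigma$-finite one-dimensional Hausdorff measure. Also, our counterexamples use a $C^\infty$ constraint, and we have not determined the exact class of objectives when all constraints are required to be polynomial.

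## References

[1] K. Adiprasito, I. Bárány, N.H. Mustafa and T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, *Discrete Comput. Geom.* 64 (2020) 233–258.

[2] R.S. Burachik and M.M. Rizvi, On weak and strong Kuhn-Tucker conditions for smooth multiobjective optimization, *J. Optim. Theory Appl.* 155 (2012) 477–491.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York 1983.

[4] H. Federer, *Geometric Measure Theory*, Springer, Berlin 1969.

[5] J.M. Fraser, D.C. Howroyd, A. Käenmäki and H. Yu, On the Hausdorff dimension of microsets, *Proc. Amer. Math. Soc.* 147 (2019) 4921–4936; arXiv:1808.00707.

[6] H. Furstenberg, Ergodic fractal measures and dimension conservation, *Ergodic Theory Dynam. Systems* 28 (2008) 405–422.

[7] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* 22 (1968) 618–630.

[8] G. Giorgi, B. Jiménez and V. Novo, Strong Kuhn-Tucker conditions and constraint qualifications in locally Lipschitz multiobjective optimization problems, *Top* 17 (2009) 288–304.

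[9] G. Haeser and A. Ramos, Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization, *J. Optim. Theory Appl.* 187 (2020) 469–487.

[10] A. Horn, Some generalizations of Helly's theorem on convex sets, *Bull. Amer. Math. Soc.* 55 (1949) 923–929.

[11] X.F. Li and J.Z. Zhang, Stronger Kuhn-Tucker type conditions in nonsmooth multiobjective optimization: locally Lipschitz case, *J. Optim. Theory Appl.* 127 (2005) 367–388.

[12] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case, *J. Optim. Theory Appl.* 80 (1994) 483–500.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge 1995.

[14] B.S. Mordukhovich, Necessary conditions in nonsmooth minimization via lower and upper subgradients, *Set-Valued Anal.* 12 (2004) 163–193.

[15] D. Preiss and L. Zajíček, Directional derivatives of Lipschitz functions, *Israel J. Math.* 125 (2001) 1–27.

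[16] O. Stein and M. Volk, Generalized polarity and weakest constraint qualifications in multiobjective optimization, *J. Optim. Theory Appl.* (2023), doi:10.1007/s10957-023-02256-7.

[17] Y.-B. Xiao, N.V. Tuyen, J.-C. Yao and C.-F. Wen, Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions, *Positivity* 24 (2020) 313–337; arXiv:1710.03989.

[18] K.Q. Zhao, Strong Kuhn-Tucker optimality in nonsmooth multiobjective optimization problems, *Pac. J. Optim.* 11 (2015) 483–494.
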